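# Hiding Influential Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A handful of observations can decide the outcome of a regression, and recent work tests whether their influence is excessive. How much influence can escape *every* test has remained unknown. We determine this detection boundary for the Gaussian linear model with $N$ observations, $P$ controls, $m=N-P$, and $k=o(m)$ altered rows. For designs with balanced, weakly correlated residuals, it is

$$\frac{2k}{m}\log\frac{eN}{\min\{k^2,m\}}$$

on a standardized scale, and the constant is exact whenever the logarithm diverges. The boundary is attained by a test that examines most influential sets of size up to $k^2$ rather than $k$. Beyond $k=\sqrt m$, altered rows can erase their own traces. As a consequence, the minimax error for robust estimation of a coefficient is of order $m^{-1/2}+(k/m)\log(eN/m)$. We also find the order of the boundary for polynomial tails.

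## 1 Introduction

Regression results often rest on very few observations. Dropping less than one percent of a sample can reverse a treatment effect (Broderick et al., 2020), and two countries can decide a cross-country finding (Kuschnig et al., 2021). Such sets may stem from recording errors or manipulation, but clean samples have *most influential sets* too. Konrad and Kuschnig (2026a) therefore propose a hypothesis test that compares the maximal influence of $k$ observations with its distribution under random sampling.

A null distribution controls false alarms, but it does not say what a passed test is worth. Faulty rows need not be the most influential ones. They can also conceal one another, and they change the residuals of all other rows. It is not known how far they can move an estimate unnoticed, or which test leaves them the least room.

We answer both questions for the Gaussian linear model, allowing nearly as many controls as observations. Two regimes emerge. *Small sets*, with $k^2\le m$, hide among roughly $k^2$ naturally influential points. *Large sets* would be exposed by their number, but a vanishing share of their rows suffices to restore a clean residual distribution.

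**Contributions.**

1. **The detection boundary.** We prove matching upper and lower bounds over all tests (Theorems 1 and 2), and treat polynomial tails separately (Theorem 3).
2. **An optimal test.** A deterministic inequality bounds the effect of any $k$ altered rows in terms of larger most influential sets (Proposition 1). The resulting test is valid in finite samples for every design.
3. **The limits of robust estimation.** We obtain the minimax error for one coefficient under $k$ altered rows (Corollary 2). It can exceed the classical contamination rate $k/N$ by a power of $N$.

**Outline.** Section 2 states the problem and relates it to earlier work. Section 3 presents the results, and Section 4 illustrates them. Section 5 discusses limitations, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries and Background

The value of a passed test matters in several situations:

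- **Data cleaning:** Some records were entered incorrectly, and no diagnostic flags them. How wrong can the estimate still be?
- **Research integrity:** Someone could have changed a few rows after seeing the data. Could this have produced the finding without leaving evidence?
- **Robust estimation:** A regression with many controls is sensitive to a small set. Would another estimator do better?

### 2.1 Formal Problem Statement

A dataset $\mathcal D$ has $N$ rows $(x_i,y_i,z_i)$, with a feature of interest $x_i$, an outcome $y_i$, and controls $z_i\in\mathbb R^P$. Let $\hat\theta$ be the least-squares coefficient on $\mathbf x$, $\mathbf r$ the residual vector, and $\mathbf M$ the projection that removes the controls. With $m=N-P$ and $\hat s=\|\mathbf r\|/\|\mathbf M\mathbf x\|$, the usual standard error is $\hat s/\sqrt{m-1}$. A subscript $-\mathbb S$ denotes deletion of the rows in $\mathbb S$, and $\Delta(\mathbb S)=\hat\theta-\hat\theta_{-\mathbb S}$ is their influence.

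**Definition (Excess Influence).** *A $k$-edit of the genuine data $\mathcal D$ is a dataset $\mathcal D'$ that differs from it in at most $k$ rows. Its excess influence is*

$$\mathcal E=\operatorname{arsinh}\big(|\hat\theta'-\hat\theta|/\hat s\big).$$

Primes always refer to the edited data. For small shifts, the inverse hyperbolic sine can be ignored. An *editing rule* chooses the rows and their new values, and may use the genuine data, the true parameters, and randomization. The analyst sees only one dataset. The smallest total error of a test $\varphi$ is

$$\mathcal R_k(\delta)=\inf_\varphi\Big\{\sup\Pr(\varphi\text{ rejects }\mathcal D)+\sup\Pr(\mathcal E>\delta\text{ and }\varphi\text{ accepts }\mathcal D')\Big\}.$$

Both suprema run over the parameters, and the second also runs over editing rules. A risk of one can be achieved without looking at the data.

**Research Question.** At which $\delta$ does $\mathcal R_k(\delta)$ drop from one to zero, and which test attains this boundary?

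### 2.2 Natural vs. Undetectable Influence

Work on influential sets has asked how to find them (Hu et al., 2024; Konrad and Kuschnig, 2026b), how to certify their absence (Rubinstein and Hopkins, 2025), and how to infer their population counterpart (Konrad and Kuschnig, 2026c). For light-tailed data and small $P/N$, Azar et al. (2025) bound the natural maximal influence by a multiple of $(k/N)\log(eN/k)$. These results measure sensitivity rather than the power of tests. Our proofs use neither them nor the limit laws of Konrad and Kuschnig (2026a).

**Contamination.** The classical lower bound compares two distributions at total variation distance $k/N$ (Huber, 1964, 1965). It gives a bias of order $k/N$, which is optimal in regression when $P/N$ is small (Gao, 2020). Canonne et al. (2023) show, for testing a mean, that data-dependent contamination can be strictly harder than oblivious contamination.

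**Sparse Signals.** Once the controls are removed, altered rows act as a $k$-sparse signal in a regression with $m$ observations and $N$ features (Candès and Tao, 2005). The factor $\log(N/k^2)$ is well known from sparse detection (Baraud, 2002; Ingster et al., 2010; Collier et al., 2017), which is the closest precedent for our first regime. Those lower bounds use signals that are independent of the noise, and they saturate at order $\sqrt N/m$ (see Verzelen and Gassiat, 2018). Our boundary keeps growing linearly in $k$, which requires a different construction.

### 2.3 Setting

The control matrix $\mathbf Z$ is fixed and has rank $P$. The genuine data follow

$$\mathbf x=\mathbf Z\beta_x+\sigma_x\mathbf e_x,\qquad \mathbf y=\theta\mathbf x+\mathbf Z\beta_y+\sigma\mathbf e_y,\tag{1}$$

where $\mathbf e_x,\mathbf e_y$ are independent standard normal vectors and all parameters are unknown. Conditioning on the controls covers Gaussian features with any nonsingular covariance.

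The upper bound holds for every $\mathbf Z$. For lower bounds, we call a sequence of designs *diffuse* if

$$0<M_{ii}\le C\frac mN\ \text{ for all }i,\qquad \rho:=\max_{i\ne j}\frac{|M_{ij}|}{\sqrt{M_{ii}M_{jj}}}=o\big(1/\log^2N\big).$$

This holds if all leverages of $\mathbf Z$ are $o(1/\log^2N)$. It also holds with probability tending to one for centered Gaussian controls whenever $m/\log^5N\to\infty$. In that case $\mathbf M$ is a uniformly random projection, and the Johnson–Lindenstrauss bound (Dasgupta and Gupta, 2003) gives $\max_{i,j}|(N/m)M_{ij}-1\{i=j\}|=O_P(\sqrt{\log N/m})$.

Throughout, $C$ denotes a constant that may change between lines, and

$$\Lambda=\log\frac{eN}{\min\{k^2,m\}},\qquad \delta^*=\frac{2k\Lambda}{m}.$$

## 3 Proposed Approach

We measure influence on the fit at each candidate slope $t$. Define

$$\mathrm{RSS}(t)=\min_\beta\sum_i(y_i-tx_i-z_i^\top\beta)^2,\qquad \Delta_n^{\max}(t)=\max_{|\mathbb S|\le n}\log\frac{\mathrm{RSS}(t)}{\mathrm{RSS}_{-\mathbb S}(t)}.$$

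Let $\overline\Delta_n$ and $\underline\Delta_n$ be the supremum and infimum of $\Delta_n^{\max}(t)$ over $t$. For an integer $J\ge1$, our statistic is

$$T=\frac1J\sum_{j=0}^{J-1}\big(\overline\Delta_{(j+1)k}-\underline\Delta_{jk}\big)=\frac{\overline\Delta_{Jk}}J+\frac1J\sum_{j=1}^{J-1}\big(\overline\Delta_{jk}-\underline\Delta_{jk}\big).\tag{2}$$

We set $T=\infty$ if a term is infinite or if $\mathbf M\mathbf x$ and $\mathbf M\mathbf y$ are linearly dependent. The first term on the right is $k$ times the influence per point in a most influential set of size $Jk$. The second measures how much maximal influence varies across slopes.

**Proposition 1.** *Any two datasets that differ in at most $k$ rows satisfy*

$$\mathcal E\le\tfrac12(T+T').$$

*Proof.* Assume that $T$ and $T'$ are finite. Let $c_+$ and $c_-$ be the supremum and infimum of $\mathrm{RSS}'(t)/\mathrm{RSS}(t)$, and put $\omega=\frac12\log(c_+/c_-)$.

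Deleting the edited rows makes the datasets equal, and deletion never raises a residual sum of squares. Hence

$$\min_{|\mathbb S|\le n+k}\mathrm{RSS}'_{-\mathbb S}(t)\le\min_{|\mathbb S|\le n}\mathrm{RSS}_{-\mathbb S}(t),$$

which gives $\log c_+\le\overline\Delta'_{n+k}-\underline\Delta_n$. Exchanging the datasets gives $-\log c_-\le\overline\Delta_{n+k}-\underline\Delta'_n$. Adding the two bounds and averaging over $n=0,k,\dots,(J-1)k$ yields $\omega\le(T+T')/2$.

Next, apply $x\mapsto x/\|\mathbf M\mathbf x\|$ and $y\mapsto(y-\hat\theta x)/\|\mathbf r\|$ to both datasets. After the controls are removed, the Gram matrix of $(\mathbf x,\mathbf y)$ is the identity for $\mathcal D$. For $\mathcal D'$ it is a matrix $\Gamma$ with eigenvalues $c_\pm$. For some angle $\phi$,

$$\frac{\hat\theta'-\hat\theta}{\hat s}=\frac{\Gamma_{12}}{\Gamma_{11}}=\frac{\sinh\omega\,\sin\phi}{\cosh\omega+\sinh\omega\cos\phi},\qquad \frac{\hat s'}{\hat s}=\frac{\sqrt{\det\Gamma}}{\Gamma_{11}}\le e^{\omega}.\tag{3}$$

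By Cauchy–Schwarz, $|\sin\phi|-\sinh\omega\cos\phi\le\cosh\omega$. Thus $\mathcal E\le\omega$. ∎

Proposition 1 needs no model, and the edits may change the controls. Whatever the altered rows do to the other residuals, a large shift forces a large value of $T$ in one of the two datasets.

### 3.1 The Detection Boundary

We take $J=\max\{1,\min\{k,\lfloor m/(4k\Lambda)\rfloor\}\}$. For small $k$, the largest set in (2) has exactly $k^2$ points.

**Theorem 1 (Detection).** *Consider model (1) with any design, $m\ge8$, $1\le k\le m/4$, and $\alpha\in(0,1)$. For an absolute constant $C$, let*

$$c_\alpha=\delta^*\Big(1+\frac{Ck}m+\frac{C}{\alpha\sqrt\Lambda}\Big).$$

*With probability at least $1-\alpha$, the genuine data have $T\le c_\alpha$, and every $k$-edit with $\mathcal E>c_\alpha$ has $T'>c_\alpha$. In particular, $\mathcal R_k(c_\alpha)\le2\alpha$.*

*Proof sketch.* A union bound over sets of size $n=Jk$ bounds the first term of (2) by about $(2k/m)\log(eN/n)$. Under (1), $\Delta^{\max}_n(t)$ has the same distribution at every slope, and its range over slopes is of order at most $\sqrt{n\Lambda}/m$. Larger sets thus lower the first term, and the second is still negligible at $n=k^2$. See Appendix A1.

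Our main result shows that no test does better.

**Theorem 2 (Detection boundary).** *Let the design be diffuse and $k=o(m)$.*

1. *If $\Lambda\to\infty$, then for every fixed $\epsilon\in(0,1)$,*
$$\mathcal R_k\big((1-\epsilon)\delta^*\big)\to1\quad\text{and}\quad\mathcal R_k\big((1+\epsilon)\delta^*\big)\to0.$$
2. *In all cases, $\mathcal R_k(\delta)\to1$ if $\delta/\delta^*\to0$, and $\mathcal R_k(\delta)\to0$ if $\delta/\delta^*\to\infty$.*

*The lower bounds come from an editing rule that leaves the controls unchanged and defeats all tests at once.*

The condition $\Lambda\to\infty$ holds if $k=o(\sqrt N)$ or $m=o(N)$.

*Proof sketch.* Placing one row among the $n$ most influential points mimics a small change in the parameters, up to an error of about $n^{-1/2}$ in the density. For $k$ such steps, the errors add up to a negligible amount when $n\gg k^2$. Alternatively, each error can be removed *exactly* by editing about $\sqrt{m/n}$ further rows on average. This cost is negligible when $n\gg m$. The better of the two strategies gives the minimum in $\Lambda$. See Appendices A2 and A3.

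The factor two in $\delta^*$ arises because an edit can remove an opposing point and add a supporting one. Recording errors do not choose their rows in this way. We call $\mathbb S$ *planted* if it is drawn independently of the genuine data, while its new values remain arbitrary. Here we can state the boundary for the ordinary influence $\Delta(\mathbb S)$ in the observed data.

**Corollary 1 (Planted sets).** *Let the design be diffuse, $k^2\le m$, and $k^2=o(N)$. Restrict editing rules to planted sets, and replace $\mathcal E$ by $|\Delta(\mathbb S)|/\hat s$. Then part 1 of Theorem 2 holds with the boundary $(k/m)\log(N/k^2)$, which is attained by the same test.*

Undetectable influence also limits every estimator. Let $e_k$ be the infimum of all $e$ such that some estimator lies within $e\,\sigma/\sigma_x$ of $\theta$ with probability at least $0.9$, for all parameters and all rules that edit at most $k$ rows.

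**Corollary 2 (Robust estimation).** *Let the design be diffuse and $(k/m)\log(eN/m)\to0$. Then*

$$e_k\asymp\frac1{\sqrt m}+\frac km\log\frac{eN}m.$$

*If $m=o(N)$ and the first term is negligible relative to the second, then $e_k\sim(2k/m)\log(N/m)$.*

### 3.2 Polynomial Tails

The role of $k^2$ is not specific to Gaussian data. Consider the univariate model $y_i=\theta x_i+R_i$ without controls, where $\theta$ is unknown and the pairs $(x_i,R_i)$ are independent copies of $(X,R)$ with a fixed, known law.

**Theorem 3 (Boundary for polynomial tails).** *Suppose that $\mathbb E[XR]=0$, that $\mathbb E[X^4+R^2]<\infty$, and that $\Pr(XR>t)\asymp\Pr(XR<-t)\asymp t^{-\xi}$ as $t\to\infty$, with $\xi>2$. If $k\to\infty$ and $k=o(\sqrt N)$, then part 2 of Theorem 2 holds with the boundary*

$$\frac kN\Big(\frac N{k^2}\Big)^{1/\xi}.$$

*Proof sketch.* The test clips the scores $x_ir_i$ at a level exceeded by about $k^2$ of them, in the manner of Huber (1965). The lower bound moves rows from the lower to the upper tail beyond that level. See Appendix A4.

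### 3.3 Implementation

Given a bound $k$ on the number of faulty rows, the Gaussian test has three steps.

1. **Compute the statistic.** Evaluate $\Delta_n^{\max}(t)$ for $n=k,2k,\dots,Jk$, and form $T_{\mathrm{obs}}$ from (2).
2. **Find the critical value.** If the controls are trusted, the null law of $T$ is free of parameters and can be simulated. Its $(1-\alpha)$-quantile may replace $c_\alpha$ in Theorem 1. Otherwise, use the design-free value $c_\alpha$.
3. **Test and report.** Reject if $T_{\mathrm{obs}}>c_\alpha$. In either case, $(T_{\mathrm{obs}}+c_\alpha)/2$ is an upper confidence bound for the excess influence.

**Computation.** Evaluating $\Delta_n^{\max}(t)$ is a least trimmed squares problem (Rousseeuw, 1984). Without controls, it amounts to sorting $|y_i-tx_i|$. The order changes at $O(N^2)$ slopes, so $T$ can be computed in polynomial time. We do not claim an efficient algorithm for many controls.

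## 4 Illustrations

We evaluate the boundaries in three settings. All figures follow from the asymptotic formulas, and none is simulated.

**Light Tails.** Take no controls and $k=N^a$ with $0<a<1/2$. The $k$ largest natural scores shift the standardized estimate by about $(1-a)k\log N/N$. A planted set is already detectable at $(1-2a)k\log N/N$. Influence well inside the natural range can therefore be exposed.

**Heavy Tails.** The $k$ largest natural scores shift the estimate by order $(k/N)(N/k)^{1/\xi}$, which exceeds the boundary by a factor $k^{1/\xi}$. For $\xi=3$, order $N^{1/4}$ deletions move a clean estimate by a standard error. Yet $o(\sqrt N)$ edits cannot produce the same shift unnoticed. A fragile result can thus still be hard to forge.

**Many Controls.** Take Gaussian controls with $m=N^{0.8}$ and $k=N^{0.7}$. The contamination rate $k/N$ and the sparse-signal rate $\sqrt N/m$ both equal $N^{-0.3}$. The boundary, and the minimax estimation error, are asymptotic to $0.4\,N^{-0.1}\log N$. More generally, for diffuse designs with $m=o(N)$, an undetectable shift of a fixed number $z$ of standard errors takes about $z\sqrt m/(2\log(N/m))$ edits.

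## 5 Discussion

Natural influence and undetectable influence are different benchmarks. The first is set by the $k$ most extreme observations. The second is set by a larger group, of about $\min\{k^2,m\}$ observations, in which $k$ faulty rows can hide.

**Practical Recommendations.**

1. **Examine larger sets.** To guard against $k$ faulty rows, follow maximal influence up to sets of size about $\min\{k^2,m/\Lambda\}$.
2. **Report what a passed test excludes.** The confidence bound of Section 3.3 states how much excess influence remains possible.
3. **Count degrees of freedom.** With many controls, the relevant share of faulty rows is $k/(N-P)$ rather than $k/N$.

**Limitations and Future Work.** The exact constant relies on Gaussian errors, and a rejection may reflect a failure of that assumption. Some restriction is unavoidable, since independent draws from a contaminated distribution are themselves a random sample. Three questions remain open. We determine only the order of the boundary when $m\asymp N$ and $k\gtrsim\sqrt N$. We do not give the boundary for planted sets with $k^2>m$, because our erasure step chooses rows adaptively. Finally, we do not know whether an efficient test attains the boundary with many controls.

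## 6 Conclusion

We determined how much influence a small set of altered rows can have without being detected. Most influential sets yield an optimal test once they are taken larger than the set under suspicion. Below the boundary, the altered data are statistically indistinguishable from a clean sample with a different coefficient.

## References

- Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.
- Azar, E., Feldman, M. J., and Nadler, B. (2025). Robustness of OLS to sample removals: Theoretical analysis and implications. arXiv:2512.23069.
- Ball, K. (1989). Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*.
- Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*.
- Broderick, T., Giordano, R., and Meager, R. (2020). An automatic finite-sample robustness metric. arXiv:2011.14999.
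- Candès, E., and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory*.
- Canonne, C., Hopkins, S., Li, J., Liu, A., and Narayanan, S. (2023). The full landscape of robust mean testing. *FOCS*.
- Collier, O., Comminges, L., and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*
- Dasgupta, S., and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*.
- Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli*.
- Hu, Y., Hu, P., Zhao, H., and Ma, J. (2024). Most influential subset selection: Challenges, promises, and beyond. *NeurIPS*.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*
- Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*
- Ingster, Y., Tsybakov, A., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.*
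- Konrad, L. D., and Kuschnig, N. (2026a). Testing most influential sets. *ICLR*. arXiv:2510.20372.
- Konrad, L. D., and Kuschnig, N. (2026b). Finding most influential sets. *ICML*. arXiv:2606.05919.
- Konrad, L. D., and Kuschnig, N. (2026c). Tipping fractions for regression conclusions. arXiv:2612.31775.
- Kuschnig, N., Zens, G., and Crespo Cuaresma, J. (2021). Hidden in plain sight: Influential sets in linear regression. Working paper.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Probability and Analysis*.
- Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.*
- Rubinstein, I., and Hopkins, S. (2025). Robustness auditing for linear regression: To singularity and beyond. arXiv:2410.07916.
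- Verzelen, N., and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*.
- Villani, C. (2003). *Topics in Optimal Transportation*. AMS.
- Wilks, S. S. (1963). Multivariate statistical outliers. *Sankhyā A*.

## A1 Lemma for the Null Distribution

Write $\mathbf M=UU^\top$, where $U$ is $N\times m$ with orthonormal columns, and let $g_i\in\mathbb R^m$ be the $i$th row of $U$. Then $\sum_ig_ig_i^\top=I_m$ and $g_i^\top g_j=M_{ij}$. Under (1), the $m\times2$ matrix $W=U^\top[\mathbf x,\mathbf y]$ has independent $N(0,\Sigma)$ rows. Here $\Sigma$ is an arbitrary positive definite matrix, $\theta=\Sigma_{12}/\Sigma_{11}$, and $\sigma/\sigma_x=\sqrt{\det\Sigma}/\Sigma_{11}$.

Deleting a row is equivalent to adding its indicator as a control. If $\Pi_{\mathbb S}$ projects onto the span of $\{g_i:i\in\mathbb S\}$, then

$$\mathrm{RSS}_{-\mathbb S}(t)=\|(I-\Pi_{\mathbb S})W(-t,1)^\top\|^2.$$

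Thus $\overline\Delta_n$ and $\underline\Delta_n$ depend only on the column space of $W$, and we may take $\Sigma=I$ in this section.

**Lemma 1.** *Let $m\ge8$, $1\le n\le m/4$, and $0<\eta\le1/2$, and put*

$$\Xi=\frac{2n\log\big(eN/(n\eta)\big)}{(1-\eta)(m-n-1)}.$$

*Then $\mathbb E(\overline\Delta_n-\Xi)_+\le8/m$, and for every $j\le n$,*

$$\mathbb E\big[\overline\Delta_j-\underline\Delta_j\big]\le\sqrt{2\pi(e^\Xi-1)/(m-2)}.$$

*Proof.* **Step 1: The maximum.** Fix $\mathbb S$ with $|\mathbb S|=n$, and enlarge $\Pi_{\mathbb S}$ to a projection $\Pi$ of rank exactly $n$. Both eigenvalues of $W^\top W$ relative to $W^\top(I-\Pi)W$ are at least one, so

$$\sup_t\frac{\mathrm{RSS}(t)}{\mathrm{RSS}_{-\mathbb S}(t)}\le\frac{\det W^\top W}{\det W^\top(I-\Pi)W}=:B^{-2}.$$

The ratio $B^2$ is the outlier statistic of Wilks (1963). For two columns, $B\sim\mathrm{Beta}(\nu,n)$ with $\nu=m-n-1$ (Anderson, 2003, Section 8.4). With $\lambda=(1-\eta)\nu/2\ge m/8\ge1$,

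$$\mathbb E B^{-2\lambda}=\prod_{i=0}^{n-1}\frac{\nu+i}{\eta\nu+i}\le\eta^{-n}.$$

Summing over the at most $(eN/n)^n$ sets gives $\mathbb Ee^{\lambda\overline\Delta_n}\le e^{\lambda\Xi}$. Hence $\Pr(\overline\Delta_n>\Xi+s)\le e^{-\lambda s}$, and integration proves the first claim. Jensen's inequality also gives $\mathbb Ee^{\overline\Delta_n}\le e^\Xi$.

**Step 2: The range.** We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $F=\max_{|\mathbb S|\le j}F_{\mathbb S}$, where $F_{\mathbb S}(a)=\log\big(\|a\|^2/\|(I-\Pi_{\mathbb S})a\|^2\big)$. Differentiation gives

$$\|\nabla F_{\mathbb S}(a)\|^2=4\big(e^{F_{\mathbb S}(a)}-1\big)/\|a\|^2.$$

For standard normal $a$, the norm is independent of $F(a)$, and $\mathbb E\|a\|^{-2}=1/(m-2)$. The gradient at a maximizing set therefore has mean square at most $4(e^\Xi-1)/(m-2)$.

Put $a_\phi=W(\cos\phi,\sin\phi)^\top$. Almost surely, $\phi\mapsto F(a_\phi)$ is a $\pi$-periodic maximum of finitely many smooth functions. Its range, $\overline\Delta_j-\underline\Delta_j$, is at most $\frac12\int_0^\pi|\partial_\phi F(a_\phi)|\,d\phi$. For each $\phi$, the vectors $a_\phi$ and $\partial_\phi a_\phi$ are independent and standard normal. The expected range is thus at most

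$$\frac\pi2\sqrt{\frac2\pi}\sqrt{\frac{4(e^\Xi-1)}{m-2}}.\qquad∎$$

**Proof of Theorem 1.** The size $n=Jk$ satisfies

$$\frac{\min\{k^2,m\}}{8\Lambda}\le n\le k^2,\qquad n\le\max\Big\{k,\frac m{4\Lambda}\Big\}\le\frac m4.$$

With $\eta=1/(2\Lambda)$, we obtain

$$\frac\Xi J\le\frac{2k\big(\Lambda+\log(16\Lambda^2)\big)}{(1-\frac1{2\Lambda})(m-n-1)}\le\delta^*\Big(1+\frac{Ck}m+\frac C{\sqrt\Lambda}\Big).$$

If $J\ge2$, then $n\Lambda\le m/4$, so $\Xi\le Cn\Lambda/m\le C$. By Lemma 1, each range in (2) then has mean at most $C\sqrt{n\Lambda}/m\le Ck\sqrt\Lambda/m$. If $J=1$, there are no such terms. In both cases, $\mathbb E(T-\Xi/J)_+\le C\delta^*/\sqrt\Lambda$. Markov's inequality gives $\Pr(T>c_\alpha)\le\alpha$, and Proposition 1 gives the remaining claims. ∎

## A2 Lemmata for Hiding a Set

For vectors or matrices with $m$ rows, let $d(W,W')$ be the smallest $|\mathbb S|$ such that all columns of $W-W'$ lie in the span of $\{g_i:i\in\mathbb S\}$. This is the number of rows of $[\mathbf x,\mathbf y]$ that must be edited to turn $W$ into $W'$. The function $d$ is a bounded metric, and it is invariant under invertible transformations of the columns. It is lower semicontinuous because $\{d\le j\}$ is a finite union of subspaces.

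Write $\gamma_v=N(0,vI_m)$, and let $\|\cdot\|_2$ be the norm of $L^2(\gamma_1)$.

**Lemma 2 (Erasing traces).** *For any design, two laws on $\mathbb R^m$ with densities $L_1,L_2\in L^2(\gamma_1)$ admit a coupling with*

$$\mathbb E\,d\le\tfrac12\sqrt m\,\|L_1-L_2\|_2.$$

The link between concentration and couplings that change few coordinates is due to Marton (1986). The variance inequality below is a linearized form of the geometric Brascamp–Lieb inequality (Ball, 1989). It yields the factor $\sqrt m$, although there are $N$ rows.

*Proof.* The Kantorovich–Rubinstein theorem holds for lower semicontinuous metrics on Polish spaces (Villani, 2003, Theorems 1.3 and 1.14). It states that the smallest value of $\mathbb E\,d$ is attained and equals $\sup_F\int F(L_1-L_2)\,d\gamma_1$, over measurable $F$ that are 1-Lipschitz for $d$. By Cauchy–Schwarz, it suffices to show that $\operatorname{Var}_{\gamma_1}F\le m/4$.

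Let $Q_i=I-\Pi_{\{i\}}$. The Hermite polynomials of degree $q\ge1$ span a copy of the symmetric $q$-tensors, on which conditional expectation given $Q_ia$ acts as $Q_i^{\otimes q}$. Since $Q_i^{\otimes q}\preceq Q_i\otimes I^{\otimes(q-1)}$,

$$\sum_i\|g_i\|^2\big(I-Q_i^{\otimes q}\big)\succeq\Big(\sum_ig_ig_i^\top\Big)\otimes I^{\otimes(q-1)}=I.$$

Summing over degrees gives

$$\operatorname{Var}F\le\sum_i\|g_i\|^2\,\mathbb E\operatorname{Var}(F\mid Q_ia).$$

Given $Q_ia$, the vector $a$ varies along $g_i$, so $F$ varies by at most one. Each conditional variance is at most $1/4$, and $\sum_i\|g_i\|^2=m$. ∎

For the rest of this section, the design is diffuse and $\Lambda\to\infty$. Put $u_i=g_i/\|g_i\|$, $w_i=\|g_i\|^2/m$, and $\rho_{ij}=u_i^\top u_j$. Then $\sum_iw_i=1$ and $\sum_iw_iu_iu_i^\top=I/m$. Taking the squared Frobenius norm,

$$\frac1m=\sum_{i,j}w_iw_j\rho_{ij}^2\le\frac CN+\rho^2.\tag{4}$$

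Since $\Lambda\le\log(eN)$, this shows that $\Lambda^4/m\to0$.

Let $p=\Lambda e^{-\Lambda}$, and choose $\tau$ so that a standard normal variable exceeds $\tau$ in absolute value with probability $p$. Let $\zeta$ be a standard normal variable conditioned on that event. By Mills' ratio, $\tau^2\sim2\Lambda$ and $\tau^2\le\mathbb E\zeta^2\le\tau^2+2$. Set

$$\varepsilon=(\mathbb E\zeta^2-1)/m\sim2\Lambda/m.$$

To *spike* a vector, draw an index $i$ with probability $w_i$, and replace the component along $u_i$ by an independent copy of $\zeta$. This edits one row. Let $\mu$ be the law of a spiked standard normal vector.

**Lemma 3 (One spike mimics a change in variance).** *The densities $L_1=d\mu/d\gamma_1$ and $L_2=d\gamma_{1+\varepsilon}/d\gamma_1$ satisfy*

$$\min\{k,\sqrt m\}\,\|L_1-L_2\|_2\to0.$$

*Proof.* We have $L_1(a)=\sum_iw_if(u_i^\top a)$ with $f(s)=1\{|s|>\tau\}/p$. Let $f_q$ be the coefficients of $f$ in the orthonormal Hermite basis. Both densities are even and have mean one. Their components of degree two agree, since

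$$\frac{\mathbb E\zeta^2-1}2\sum_iw_i\big((u_i^\top a)^2-1\big)=\frac\varepsilon2\big(\|a\|^2-m\big).$$

It remains to bound the components of degree at least four. For $L_2$, their squared norm is

$$(1-\varepsilon^2)^{-m/2}-1-m\varepsilon^2/2\le Cm^2\varepsilon^4\le C\Lambda^4/m^2.$$

For $L_1$, it is $\sum_{i,j}w_iw_j\sum_{q\ge4}f_q^2\rho_{ij}^q$. The terms with $i=j$ contribute at most $C/(Np)$, because $\sum_qf_q^2=1/p$.

For $i\ne j$, we use Gaussian hypercontractivity (Nelson, 1973), which states that $\sum_q\kappa^qf_q^2\le\|f\|_{1+\kappa}^2$ for $0\le\kappa\le1$. At $\kappa=1/\Lambda$, the right side is at most $p^{-2/\Lambda}\le e^2$. For large $N$ we have $\rho\le1/\Lambda$, and so $\sum_{q\ge4}f_q^2|\rho_{ij}|^q\le e^2\Lambda^4\rho_{ij}^4$. By (4), these terms contribute at most $e^2\Lambda^4\rho^2/m$.

Finally, $Np=\Lambda\min\{k^2,m\}/e$, so

$$\min\{k^2,m\}\,\|L_1-L_2\|_2^2\le C\Big(\frac1\Lambda+\Lambda^4\rho^2+\frac{\Lambda^4}m\Big)\to0.\qquad∎$$

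**Lemma 4 (Coupling two clean samples).** *There is a coupling of $W$, with independent $N(0,I)$ rows, and $W'$, with independent $N(0,\Sigma')$ rows, such that*

$$\Pr\big(d(W,W')\le k\big)\to1\quad\text{and}\quad\mathcal E=(1+o_P(1))\,\delta^*.$$

*If $\delta^*\to0$, then $\Sigma'\to I$, and its slope satisfies $\theta'\sim\delta^*$.*

*Proof.* **Step 1: One move.** Consider the following chain of laws for two columns $(a,b)$:

$$\gamma_1\otimes\gamma_{1+\varepsilon}\ \longrightarrow\ \gamma_1\otimes\mu\ \longrightarrow\ \mu\otimes\gamma_1\ \longrightarrow\ \gamma_{1+\varepsilon}\otimes\gamma_1.\tag{5}$$

For the middle arrow, take independent standard normal vectors $a_0,b_0$, and spike both *at the same index* to obtain $a_1,b_1$. Then $(a_0,b_1)\sim\gamma_1\otimes\mu$ and $(a_1,b_0)\sim\mu\otimes\gamma_1$, and these pairs differ by one edit. The two outer arrows are *repairs*. Each uses a coupling of $\mu$ and $\gamma_{1+\varepsilon}$, chosen below, in one column.

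After the columns are rescaled, (5) leads from $\gamma_v\otimes\gamma_{1/v}$ to the same law with $v$ multiplied by $1+\varepsilon$. We start at $v=1$ and glue $j$ such moves together. The final law is exactly $\gamma_{e^\omega}\otimes\gamma_{e^{-\omega}}$, where $\omega=j\log(1+\varepsilon)\sim2j\Lambda/m$.

**Step 2: Small sets, $k^2\le m$.** Take $j=k$, so that $\omega\sim\delta^*\le2\Lambda/\sqrt m\to0$. Use maximal couplings for the repairs. The probability that any repair changes anything is at most $k\|L_1-L_2\|_2\to0$. Otherwise, only the $k$ middle arrows act, and $d\le k$.

Up to scale factors $1+o(1)$, each middle arrow replaces a standard normal component of $a$ by a copy of $\zeta$, and does the reverse in $b$. Since $\mathbb E|\zeta^2-\tau^2|\le2$, the total rise in $\|a\|^2$ and the total fall in $\|b\|^2$ are both $(1+o_P(1))\,2k\Lambda$. The product $a^\top b$ changes by $O_P(k\sqrt\Lambda)$.

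At both ends of the chain, set $x=(a-b)/\sqrt2$ and $y=(a+b)/\sqrt2$. Then $x^\top y=(\|a\|^2-\|b\|^2)/2$ rises by $(1+o_P(1))\,2k\Lambda$. The quantity $\|x\|^2=(1+o_P(1))\,m$ changes by $O_P(k\Lambda)$. Since $\hat\theta\to0$ and $\hat s\to1$ in probability, $\mathcal E=(1+o_P(1))\,\delta^*$. The final slope is $\theta'=\tanh\omega$.

**Step 3: Large sets, $k^2>m$.** Use Lemma 2 for the repairs. Each takes at most $\eta:=\frac12\sqrt m\,\|L_1-L_2\|_2$ edits on average, and $\eta\to0$ by Lemma 3. Take $j=\lfloor(1-\sqrt\eta)k\rfloor\sim k$. By Markov's inequality, the repairs take more than $\sqrt\eta\,k$ edits in total with probability at most $2\sqrt\eta$. Hence $\Pr(d\le k)\to1$.

Rotate the two columns at both ends of the chain, so that the final covariance has the form in (3) with $\cos\phi=-\tanh\omega$ and $\sin\phi>0$. The initial covariance remains $I$. The final slope is $\theta'=\sinh\omega$, and the final value of $\sigma/\sigma_x$ is $\cosh\omega$. Therefore

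$$\hat\theta'-\hat\theta=\sinh\omega+O_P\big(\cosh\omega/\sqrt m\big).$$

Since $\omega\sqrt m\sim2k\Lambda/\sqrt m\to\infty$ and $\hat s\to1$ in probability, we get $\mathcal E=(1+o_P(1))\,\omega=(1+o_P(1))\,\delta^*$. ∎

## A3 Proofs for the Detection Boundary

**Proof of Theorem 2.** Both upper bounds follow from Theorem 1 by letting $\alpha\to0$ slowly.

For the lower bound in part 1, let $W_0$ hold the coordinates of $[\mathbf x,\mathbf y]$ in an orthonormal basis of the span of the controls. It is independent of $W$, and its mean is unrestricted under (1). For large $K$, a Gaussian prior on $(\beta_x,\beta_y)$ makes its entries independent $N(0,K^2)$. Such a prior exists for each of the covariances $I$ and $\Sigma'$.

Given $W$, the editing rule draws $W'$ from the coupling in Lemma 4. If $d(W,W')\le k$, it adds to $[\mathbf x,\mathbf y]$ a matrix $H$ with at most $k$ nonzero rows and $U^\top H=W'-W$. Otherwise it sets $H=0$. The matrix $H$ is independent of $W_0$. Its effect on $W_0$ therefore changes the joint law by at most $\mathbb E\min\{1,\|H\|_F/K\}$ in total variation, which tends to zero as $K\to\infty$.

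The edited data are thus within $o(1)$ in total variation of a mixture of null distributions, while $\mathcal E>(1-\epsilon)\delta^*$ with probability tending to one. For every test, the two error probabilities, averaged over the priors, sum to at least $1-o(1)$. This proves part 1.

For the lower bound in part 2, we pass to subsequences and may assume that $\Lambda$ is bounded. Then $m\asymp N$, $k\gtrsim\sqrt N$, and $\delta^*\asymp k/N$.

- If $k\asymp\sqrt N$, choose $k'=o(k)$ with $k'/k\gg\delta/\delta^*$. Part 1 applies to $k'$, and $\mathcal R_k(\delta)\ge\mathcal R_{k'}(\delta)\to1$.
- If $k/\sqrt N\to\infty$, choose $\theta'$ with $\max\{\delta,N^{-1/2}\}\ll\theta'\ll k/N$. Set $\beta_x=\beta_y=0$ and $\sigma_x=\sigma=1$. By Pinsker's inequality, the laws of a row under the slopes $0$ and $\theta'$ are within $\theta'/2$ in total variation. Coupling row by row changes $o_P(k)$ rows and gives $\mathcal E=(1+o_P(1))\,\theta'$. The conclusion follows as above. ∎

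**Proof of Corollary 1.** Here $\Lambda\to\infty$ and $\delta^*\to0$, and the claimed boundary is $(1+o(1))\,\delta^*/2$. Given a planted set $\mathbb S$, the data $\mathcal D^\circ=\mathcal D_{-\mathbb S}$ follow (1) with at least $m-k$ degrees of freedom. Step 1 of Lemma 1 for this single set, together with (3), gives $|\hat\theta-\hat\theta^\circ|/\hat s=O_P(k/m)$ and $\hat s^\circ/\hat s\to1$ in probability.

For the upper bound, let $c_\pm$ be the extremes of $\mathrm{RSS}'(t)/\mathrm{RSS}^\circ(t)$. As in Proposition 1, $\log c_+\le\overline\Delta'_{n+k}-\underline\Delta^\circ_n$. Since $\mathcal D^\circ$ is contained in $\mathcal D'$, we also have $-\log c_-\le\overline\Delta^\circ_n-\underline\Delta'_n$. Averaging over $n$ and applying Lemma 1 to $\mathcal D^\circ$ gives

$$\log(c_+/c_-)\le T'+O_P(k\sqrt\Lambda/m),$$

uniformly over planted rules. Let $\alpha\to0$ slowly. By (3), acceptance implies $|\Delta(\mathbb S)|/\hat s\le(1+o_P(1))\,\delta^*/2$.

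For the lower bound, leave $b$ unchanged and spike $a$ at $k$ independent indices, scaling the $l$th spike by $(1+\varepsilon)^{(l-1)/2}$. The indices are independent of the data, so the set is planted. With probability $1-o(1)$, this process coincides with the one in which each spike is followed by a maximal-coupling repair. Step 2 of Lemma 4 now applies with half the change in $x^\top y$. The argument for Theorem 2 completes the proof. ∎

**Proof of Corollary 2.** Note that $\delta^*=(2k/m)\log(eN/m)+O(m^{-1/2})\to0$.

For the upper bound, take the test of Theorem 1 for $2k$ edits, with $\alpha=0.05$. Call a dataset a *candidate* if the test accepts it and it lies within $k$ edits of the observed data. Estimate $\theta$ by the midpoint of the range of the candidates' coefficients.

With probability at least $0.95$, the genuine data are a candidate. Any two candidates differ in at most $2k$ rows, so (3) applies to them with $\omega\le c_\alpha$. The range thus has length at most $e^{c_\alpha}\hat s\sinh c_\alpha$. The error is at most half of this plus $|\hat\theta-\theta|$. We have $c_\alpha=O(\delta^*)$ in general, and $c_\alpha\le(2+o(1))\,\delta^*$ if $\Lambda\to\infty$. This gives both upper bounds.

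For the lower bound, the order $m^{-1/2}$ follows from the usual two-point argument under the priors above, since the slopes $0$ and $\theta'$ have Kullback–Leibler divergence $m\theta'^2/2$. Suppose now that $m^{-1/2}=o(\delta^*)$.

If $m=o(N)$, apply Lemma 4 with $2k$ edits and the same priors. This couples two clean datasets with slopes $0$ and $(2+o(1))\,\delta^*$, and with $\sigma/\sigma_x\to1$, that differ in at most $2k$ rows with probability $1-o(1)$. Making half of these edits gives a $k$-edit of both. For fixed $\epsilon>0$, no estimator can be within $(1-\epsilon)\delta^*$ of each slope with probability $0.9$. If $m\asymp N$, the same argument applies to the row-by-row coupling with $\theta'=k/N$. ∎

## A4 Proof for Polynomial Tails

Let $\tau=(N/k^2)^{1/\xi}\to\infty$, so that $\Pr(\pm XR>\tau)\asymp k^2/N$. The claimed boundary is $k\tau/N\to0$. Since $\hat s$ converges to a positive constant, we may work with $|\hat\theta'-\hat\theta|$.

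**Step 1: Upper bound.** Let $\chi$ clip its argument to $[-\tau,\tau]$, and put $h(s)=s-\chi(s)$. Define the nonincreasing function

$$G(t)=\sum_i\Big[\chi\big(x_i(y_i-tx_i)\big)-\mathbb E\chi(XR)\Big].$$

Because $\mathbb E[XR]=0$,

$$G(t)=(\hat\theta-t)\|\mathbf x\|^2-\sum_i\Big[h\big(x_i(y_i-tx_i)\big)-\mathbb Eh(XR)\Big].$$

At $t=\theta$, the last sum has mean zero and variance at most $CN\tau^{2-\xi}=Ck^2\tau^2$.

With probability tending to one, $\max_ix_i^2\le\sqrt N/2$. For $|t-\theta|\le\tau/\sqrt N$, each score then moves by at most $\tau/2$, and the sum changes by at most

$$\frac{\tau}{\sqrt N}\sum_ix_i^2\,1\{|x_iR_i|>\tau/2\}.$$

By Cauchy–Schwarz, this has mean at most $Ck\tau$. Uniformly over these $t$, we conclude that

$$G(t)=(\hat\theta-t)\|\mathbf x\|^2+O_P(k\tau).\tag{6}$$

Given $\delta\gg k\tau/N$, choose $A\to\infty$ with $Ak\tau/N=o(\delta)$ and $Ak=o(\sqrt N)$. Reject if $|G(\hat\theta)|>Ak\tau$. By (6), the probability of a false alarm tends to zero.

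A $k$-edit changes $G$ by at most $2k\tau$ at every $t$, so an accepted edit has $|G(\hat\theta')|\le(A+2)k\tau$. Apply (6) at the two points $\hat\theta\pm2Ak\tau/\|\mathbf x\|^2$. By monotonicity, with probability tending to one, every accepted $\hat\theta'$ lies between them. Hence $\mathcal R_k(\delta)\to0$.

**Step 2: Lower bound.** Given $\delta=o(k\tau/N)$, choose $k'\to\infty$ with $k'=o(k)$ and $\delta=o(k'\tau/N)$. Let $Q$ be the law of $(X,R)$, and define

$$Q_\pm=\Big(1-\frac{k'}N\Big)Q+\frac{k'}N\,Q(\,\cdot\mid\pm XR>\tau).$$

The chi-squared divergence of $Q_\pm$ from $Q$ is at most $C(k'/k)^2/N$. Both $Q_+^N$ and $Q_-^N$ are therefore within $o(1)$ of $Q^N$ in total variation.

Couple the genuine data maximally to $Q_-^N$, and replace each row drawn from the lower-tail component by a draw from the upper-tail component. This edits $(1+o_P(1))\,k'$ rows, which is at most $k$ with probability tending to one. The result is within $o(1)$ of $Q^N$ in total variation.

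The sum $\sum_ix_iR_i$ rises by at least $(2+o_P(1))\,k'\tau$. By Cauchy–Schwarz, $\mathbb E[X^2\mid\pm XR>\tau]\le C\sqrt N/k$, so $\|\mathbf x\|^2$ changes by $o_P(\sqrt N)$. Since $\hat\theta-\theta=O_P(N^{-1/2})$,

$$\hat\theta'-\hat\theta\ge(2+o_P(1))\,\frac{k'\tau}{N\,\mathbb EX^2}\gg\delta.$$

Hence $\mathcal R_k(\delta)\to1$. ∎
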